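\documentclass[conference, 10pt, twocolumn]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{On the Coding Theorem for\\ Noiseless Flash Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between two erasures, the level of a flash memory cell can move in
only one direction. For noiseless cells, with the numbers of levels
and writes fixed and an encoder that reads the memory, a known coding
theorem describes the asymptotically achievable rates by conditional
entropies. In this paper, we give a short, self-contained proof of
this theorem. We choose the decoders backward, starting from the last
write. This removes the need to control the composition of the stored
words, and error-free codes follow from random binning and the weak
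law of large numbers. The converse, which allows a vanishing error
probability, rests on one use of Jensen's inequality. We also recover
Ma's upper bound on coding efficiency and his theorem that the optimal
efficiency is unbounded.
\end{abstract}

\section{Introduction}

Flash memories record data in the threshold voltage levels of their
cells. Programming moves a level in one direction. Moving it back
requires erasing a whole block, and each erasure wears the block. It
is therefore useful to record several messages, one after another,
between two erasures.

Rivest and Shamir \cite{rivest82} introduced this problem for binary
write-once memories. The achievable rates were determined by Wolf,
Wyner, Ziv and K\"orner \cite{wolf84} and Heegard \cite{heegard85},
and, for multilevel cells and zero error, by Fu and Han Vinck
\cite{fu99}; see also \cite{horovitz17}. Ma \cite[Theorem
II.1]{ma12} proved the coding theorem for $K$-level cells and based
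his study of coding efficiency on it. It says that rates
$l(1),\ldots,l(T)$ are achievable exactly when $l(t)\leq
H(U(t)|U(t-1))$ for some nonincreasing random sequence of levels
$U(t)$ that starts at the erased level.

The proofs known to us run forward in time. Each write must leave a
word on which the next write will succeed, so the stored words are
confined to sets described in advance. The simplest such proof is the
usual random partition argument, as in
\cite{wolf84,ahlswede89,fu99}. One approximates the law of $U$ by
types, counts conditional type classes to show that \emph{every} word
of the prescribed type has many successors, and combines random
binning with a union bound over all these words. Ma uses typical
sequences, and quotes the corresponding count of jointly typical
successors. Constructive proofs need similar control. For binary
cells, Shpilka \cite{shpilka12} bounds the weight after each write,
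while Burshtein and Strugatski \cite{burshtein12} restore an i.i.d.\
law by extra programming and random permutations.

In this paper, we show that this control is unnecessary if the code is
built backward. Call a word good if all remaining writes can be made
from it. After the last write, every word is good. We show that if
most words are good after a write, then its decoder can be chosen so
that most words are good before it. Here ``most'' refers to a test
process with independent cells, which the encoder does not have to
imitate. Before the first write there is only one word, so it is good,
and the code is error-free.

Thus an estimate on average replaces the estimate for every word. The
approximation by types, the counting of type classes or jointly
typical sequences, and the union bound over words all disappear. What
remains of typicality is the weak law of large numbers for one real
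sum per write. Our converse applies Jensen's inequality to a sum of
the same form, in place of the chain rule, the conditioning
inequalities and Fano's inequality. Like the random partition
argument, the proof gives no efficient encoder.

The theorem is not ours, and the tools are classical. Random binning
comes from the works above, and the choice of a uniformly random cell
in the converse is a standard step also taken in \cite{ma12}. The
recursion for good words is the usual one for winning positions in a
finite game, and resembles Franaszek's elimination of states in
constrained coding \cite{franaszek68}. The observation that a likely
set of unlikely words is large is Shannon's; see \cite[Ch.~3]{cover}.
Our converse adapts the Kraft inequality bound on code length
\cite[Ch.~5]{cover} and the comparison with an auxiliary channel
\cite{ppv10}. The contribution is the backward arrangement of the
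proof, which we have not seen used for this theorem.

Section \ref{sec_coding} contains the model, the coding theorem and
its entire proof. Section \ref{sec_bounds} derives two consequences
for coding efficiency, and Section \ref{sec_conclusion} concludes.

\section{Coding Theorem}
\label{sec_coding}

Fix $K\geq 2$ and $T\geq 1$. Logarithms are to base $2$. The content
of a block of $N$ cells is a word in $S=\{0,\ldots,K-1\}^N$, and the
erased word is $(K-1,\ldots,K-1)$. A word $x$ can be programmed into
$y$ if $y\leq x$ in every coordinate.

A code has $L_t$ possible messages in round $t=1,\ldots,T$. The block
starts at the erased word $X(0)$. In round $t$, the encoder sees the
message $M(t)$ and the word $X(t-1)$, and writes a word $X(t)\leq
X(t-1)$. The decoder is a map $g_t:S\to\{1,\ldots,L_t\}$, and an error
occurs if $g_t(X(t))\neq M(t)$. The messages are independent and
uniform. A code is \emph{error-free} if no sequence of messages causes
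an error. As usual, the round number is known. It could instead be
kept in $T$ extra cells, at no asymptotic cost in rate.

Nonnegative rates $l(1),\ldots,l(T)$ are \emph{achievable} if, for
every $\epsilon>0$, some code has, in every round $t$, error
probability at most $\epsilon$ and
\begin{align}
\label{eq_rate}
\log L_t\geq N(l(t)-\epsilon).
\end{align}
The theorem shows that requiring error-free codes gives the same
rates.

\begin{theorem}
\label{thm_coding}
The rates $l(1),\ldots,l(T)$ are achievable if and only if there are
jointly distributed random variables $U(1),\ldots,U(T)$ in
$\{0,\ldots,K-1\}$ such that, with $U(0)=K-1$ and for $t=1,\ldots,T$,
\begin{align}
& U(t)\leq U(t-1) \mbox{ with probability } 1, \label{eq_monotone}\\
& l(t)\leq H(U(t)|U(t-1)). \label{eq_region}
\end{align}
In that case, for every $\epsilon>0$, error-free codes satisfying
(\ref{eq_rate}) exist for all sufficiently large $N$.
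\end{theorem}

\begin{IEEEproof}
Both parts use the following notation. Given $U$ satisfying
(\ref{eq_monotone}), let $q_t(j|i)=\Prob(U(t)=j|U(t-1)=i)$, with
$q_t(\cdot|i)$ concentrated at $i$ if $\Prob(U(t-1)=i)=0$. Put
\begin{align}
W_t(y|x)=\prod_{n=1}^{N}q_t(y_n|x_n).
\end{align}
Then $W_t(\cdot|x)$ is a probability distribution on the words $y\leq
x$. By the definition of conditional entropy,
\begin{align}
\label{eq_entropy}
H(U(t)|U(t-1))=\E\left[-\log q_t(U(t)|U(t-1))\right].
\end{align}

\emph{Achievable part.} Let $U$ satisfy (\ref{eq_monotone}) and
(\ref{eq_region}), fix $\epsilon>0$, and take $L_t=\lceil
2^{N(l(t)-\epsilon)}\rceil$. The decoders determine sets of good words
by $G_T=S$ and
\begin{align}
G_{t-1}=\big\{x\in S:\ & g_t \mbox{ takes all } L_t \mbox{ values}
\notag\\
& \mbox{on } \{y\in G_t: y\leq x\}\big\}.
\end{align}
From a word of $G_{t-1}$, the encoder can record any message and land
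in $G_t$. Hence we have an error-free code as soon as the erased word
is in $G_0$.

Let $Y(0),\ldots,Y(T)$ be random words whose $N$ coordinates follow
independent copies of $(U(0),\ldots,U(T))$. Given $Y(t-1)=x$, the law
of $Y(t)$ is $W_t(\cdot|x)$. Put
\begin{align}
b_t=\Prob(Y(t)\notin G_t).
\end{align}
We choose $g_T,\ldots,g_1$, in this order, so that each $b_t$ tends to
$0$ as $N\to\infty$. This suffices, because $Y(0)$ is the erased word,
which is therefore in $G_0$ once $b_0<1$.

We start from $b_T=0$. Suppose that $g_{t+1},\ldots,g_T$, and hence
$G_t$, have been fixed with $b_t\to 0$. Let
$\delta=2^{-N(l(t)-\epsilon/2)}$ and
\begin{align}
A(x)&=\{y\in G_t: 0<W_t(y|x)\leq\delta\}, \notag\\
r(x)&=1-W_t(A(x)|x).
\end{align}
By (\ref{eq_region}) and (\ref{eq_entropy}), $-\log W_t(Y(t)|Y(t-1))$
is a sum of $N$ bounded i.i.d.\ variables of mean at least $l(t)$. The
weak law of large numbers gives
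\begin{align}
\label{eq_lln}
& \E[r(Y(t-1))] \notag\\
& \quad\leq b_t+\Prob\big(W_t(Y(t)|Y(t-1))>\delta\big)\to 0.
\end{align}

Now draw the values $g_t(y)$, $y\in S$, independently and uniformly.
For each fixed $x$,
\begin{align}
\label{eq_bin}
\Prob_{g_t}(x\notin G_{t-1})
\leq 2r(x)+L_t\left(1-\frac{1}{L_t}\right)^{1/(2\delta)}.
\end{align}
This is trivial if $r(x)\geq 1/2$. Otherwise $A(x)$ has mass above
$1/2$, so it contains more than $1/(2\delta)$ words. They lie in $G_t$
and below $x$, and $g_t$ misses any given value on them with
probability $(1-1/L_t)^{|A(x)|}$. Summing over the $L_t$ values gives
(\ref{eq_bin}).

The last term of (\ref{eq_bin}) is zero if $L_t=1$. Otherwise
$L_t\leq 2\cdot 2^{N(l(t)-\epsilon)}$, and the term is at most
$L_t\exp(-2^{N\epsilon/2}/4)$, which tends to $0$. Averaging
(\ref{eq_bin}) over the law of $Y(t-1)$ and using (\ref{eq_lln}), we
get $\E_{g_t}[b_{t-1}]\to 0$. For each $N$, fix a decoder $g_t$ for
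which $b_{t-1}$ is at most this mean. The induction is complete.

\emph{Converse part.} Let $0<\epsilon<1$, and take a code that
satisfies (\ref{eq_rate}) with error probability at most $\epsilon$ in
each round. Let $Z$ be uniform on $\{1,\ldots,N\}$ and independent of
the stored words, and put $U(t)=X_Z(t)$. Then (\ref{eq_monotone})
holds. Form $W_t$ from this $U$, fix $t$, and let
$w=W_t(X(t)|X(t-1))$. Averaging over $Z$ in (\ref{eq_entropy}) gives
\begin{align}
\E[-\log w]=NH(U(t)|U(t-1)).
\end{align}
In particular, $0<w\leq 1$ with probability $1$.

Let $C$ be the event that round $t$ is decoded correctly, and let
$s=\Prob(C)\geq 1-\epsilon$. On $C$, the word $X(t)$ belongs to the
bin $g_t^{-1}(M(t))$. The $L_t$ bins partition $S$, and $M(t)$ is
uniform and independent of $X(t-1)$. Thus
\begin{align}
\label{eq_kraft}
s\,\E[w|C]\leq
\E\left[W_t\big(g_t^{-1}(M(t))\,\big|\,X(t-1)\big)\right]
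=\frac{1}{L_t}.
\end{align}
Consequently,
\begin{align}
NH(U(t)|U(t-1))
& \stackrel{(a)}{\geq} s\,\E[-\log w\,|\,C] \notag\\
& \stackrel{(b)}{\geq} s\log(sL_t),
\end{align}
where (a) holds because $w\leq 1$, and (b) is Jensen's inequality
together with (\ref{eq_kraft}). By (\ref{eq_rate}), for every $t$,
\begin{align}
H(U(t)|U(t-1))\geq(1-\epsilon)(l(t)-\epsilon)+\log(1-\epsilon).
\notag
\end{align}
The laws satisfying (\ref{eq_monotone}) form a compact set on which
conditional entropy is continuous. Any limit point of the law of $U$
as $\epsilon\to 0$ therefore satisfies (\ref{eq_monotone}) and
(\ref{eq_region}).
\end{IEEEproof}

\section{Upper and Lower Bounds for Coding Efficiency}
\label{sec_bounds}

In this section, we recover the two efficiency conclusions of
\cite{ma12} from Theorem \ref{thm_coding}. For a fixed cost constant
$\alpha>0$, Ma's payload and coding efficiency are
\begin{align}
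p=\frac{1}{T}\sum_{t=1}^{T}l(t), \qquad c=\frac{\alpha Tp}{K}.
\end{align}
For $\beta>0$, let $Q_\beta(k)=2^{-\beta k}/z_\beta$ be the normalized
geometric distribution on $\{0,\ldots,K-1\}$. Write
$\mathrm{cost}(\beta)$ for its mean and $\mathrm{rate}(\beta)$ for its
entropy, so that
\begin{align}
\label{eq_ratecost}
\mathrm{rate}(\beta)=\beta\,\mathrm{cost}(\beta)+\log z_\beta.
\end{align}
By continuity, $\mathrm{rate}(\beta)$ takes every value in $(0,\log
K)$.

\begin{theorem}
If achievable rates have payload $p=\mathrm{rate}(\beta)$ with
$\beta>0$, then $c\leq\alpha\,\mathrm{rate}(\beta)/\mathrm{cost}(\beta)$.
\end{theorem}

\begin{IEEEproof}
Take $U$ from Theorem \ref{thm_coding}, and let $V(t)=U(t-1)-U(t)$.
The ratio $Q_\beta(V(t))/q_t(U(t)|U(t-1))$ has mean at most $1$. By
Jensen's inequality, (\ref{eq_region}) and (\ref{eq_entropy}),
\begin{align}
l(t)\leq\E[-\log Q_\beta(V(t))]=\beta\,\E[V(t)]+\log z_\beta.
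\end{align}
Since $\sum_t V(t)\leq K-1$, summing gives $Tp\leq\beta(K-1)+T\log
z_\beta$. By (\ref{eq_ratecost}), this says $T\,\mathrm{cost}(\beta)
\leq K-1$, which implies the bound.
\end{IEEEproof}

\begin{theorem}
For fixed $K\geq 2$ and $\alpha>0$, with the number of rounds
unrestricted, the optimal coding efficiency of error-free codes on $N$
cells tends to infinity with $N$.
\end{theorem}

\begin{IEEEproof}
Fix $T$, and let $(U(1),\ldots,U(T))$ be uniform on the $T+1$
nonincreasing sequences with values in $\{K-2,K-1\}$. This is a Markov
chain, so $\sum_t H(U(t)|U(t-1))=\log(T+1)$. Theorem \ref{thm_coding}
with $\epsilon=1/T$ gives, for all large $N$, an error-free code with
$c\geq\alpha(\log(T+1)-1)/K$. Since $T$ is arbitrary, the claim
follows.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

We have proved the coding theorem for noiseless $K$-level flash
memories with a fixed number of writes, with error-free codes in the
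achievable part and vanishing error allowed in the converse. Building
the code from the last write to the first makes it enough that most
words be good at each time. Both parts then concern the quantity
$-\log W_t$: its concentration gives the codes, and its mean bounds
their rates.

\end{document}
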